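# A Short Convergence Proof for the Wei-Yao-Liu Conjugate Gradient Algorithm in Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the global convergence theorem of Hu, Liu and Wang for the Wei-Yao-Liu conjugate gradient algorithm with inexact Moreau-Yosida regularization and a nonmonotone line search. As in their paper, the regularized function is bounded from below, and the constant $L$ in the step size rule is a Lipschitz constant for the computed gradients along the iterates. We show that, after finitely many iterations, the slope is still negative at the end of every step. By convexity the method is then monotone, and one telescoping sum shows that the gradient norms are square summable. The proof covers every averaging parameter $\rho\in[0,1]$.

**Keywords** Nonsmooth convex minimization, Wei-Yao-Liu conjugate gradient algorithm, Moreau-Yosida regularization, Global convergence.

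## 1. Introduction

Let $f:R^n\to R$ be convex and possibly nondifferentiable. The problem

$$\min_{x\in R^n} f(x) \tag{1}$$

has the same solutions as the problem of minimizing the smooth function

$$F(x)=\min_{z\in R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},\qquad \lambda>0, \tag{2}$$

known as the Moreau-Yosida regularization of $f$. Fukushima and Qi [2] worked with approximate values of $F$ and $g=\nabla F$. Spectral and conjugate gradient methods of this kind appear in [9, 12, 13], and a recent one with a truncated parameter and a Wolfe-type search in [8].

Hu, Liu and Wang [6] combined the Wei-Yao-Liu (WYL) direction [11] with the nonmonotone line search of Zhang and Hager [14]. Their Theorem 3.1 states that $\|g(x_k)\|\to0$ and that all accumulation points solve (1). We know of no proof other than theirs. It imports one lemma from [10] and another from [14]. It then bounds the step sizes by contradiction, using a second-order expansion with generalized Jacobians, and reaches a second contradiction by summing the averaged reference values of the line search.

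Our proof rests on a different observation: the WYL recursion eventually keeps the slope negative at the end of each step, so $F$ itself decreases. Under the two conditions on $F$ and $L$ stated in Assumption A below, both present in [6], the proof has the following features.

1. It needs one elementary lemma on the directions and one telescoping sum. No lemma of [6], [10] or [14] is assumed.
2. It uses neither generalized Jacobians nor the hypothesis $\varepsilon_k=o(\alpha_k^2\|d_k\|^2)$ of [6], and it yields $\sum_k\|g(x_k)\|^2<\infty$.
3. It treats all $\rho\in[0,1]$ at once. The argument written in [6] only excludes that the gradient norms stay bounded away from zero, which gives a lower limit. This is easily repaired for $\rho<1$, but for $\rho=1$ the summation only gives $\sum_k\|g^a(x_k,\varepsilon_k)\|^2/(k+2)<\infty$. The general theorem of [14] also gives only a lower limit in that case.

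Several ingredients are known. The error bound (6) is from [2], and the upper model (5) is the one behind the inexact oracle of Devolder, Glineur and Nesterov [1]. The cosine form of the WYL parameter is used in [7]. The estimate (11) is the one in [6, Lemma 3.2]; it follows [10], and controlling the next direction through the step size goes back to Grippo and Lucidi [4]. That a nonnegative parameter and a nonpositive final slope give sufficient descent is noted by Gilbert and Nocedal [3]. What we add is the recursion (13), which forces that sign of the slope, and its use in place of the nonmonotone analysis.

Section 2 collects the facts about $F$ that we need. Section 3 states the algorithm and proves the theorem, and Section 4 concludes.

## 2. Preliminaries

The first proposition is classical ([5], Chapter XV, Theorems 4.1.4 and 4.1.7).

**Proposition 2.1**
The minimum in (2) is attained at a unique point $p(x)$. The function $F$ is finite, convex and differentiable, and its gradient $g(x)=(x-p(x))/\lambda$ is Lipschitz continuous with constant $1/\lambda$. A point $x$ solves (1) if and only if $g(x)=0$.

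As in [2] and [6, (7)], for $\varepsilon>0$ let $p^a(x,\varepsilon)$ be any point such that

$$F^a(x,\varepsilon):=f(p^a(x,\varepsilon))+\frac1{2\lambda}\|p^a(x,\varepsilon)-x\|^2\le F(x)+\varepsilon, \tag{3}$$

and put

$$g^a(x,\varepsilon)=\frac{x-p^a(x,\varepsilon)}{\lambda}. \tag{4}$$

**Proposition 2.2**
For all $x,u\in R^n$ and $\varepsilon,\varepsilon'>0$,

$$F^a(x+u,\varepsilon')\le F^a(x,\varepsilon)+g^a(x,\varepsilon)^Tu+\frac1{2\lambda}\|u\|^2+\varepsilon', \tag{5}$$

$$\|g^a(x,\varepsilon)-g(x)\|\le\sqrt{2\varepsilon/\lambda}. \tag{6}$$

*Proof*
Let $z=p^a(x,\varepsilon)$. By (3) and (2),
$$F^a(x+u,\varepsilon')\le f(z)+\frac1{2\lambda}\|(x-z)+u\|^2+\varepsilon',$$
and expanding the square gives (5). The function minimized in (2) is strongly convex with modulus $1/\lambda$. Hence $\frac1{2\lambda}\|z-p(x)\|^2\le F^a(x,\varepsilon)-F(x)\le\varepsilon$, which is (6). □

## 3. Algorithm

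We restate the method of [6] with the abbreviations

$$F_k=F^a(x_k,\varepsilon_k),\qquad h_k=g^a(x_k,\varepsilon_k),\qquad y_k=h_{k+1}-h_k.$$

**Algorithm 3.1** (Hu, Liu and Wang [6])

**Step 0:** Take $x_0\in R^n$, $\sigma,\xi\in(0,1)$, $\rho\in[0,1]$, $\lambda>0$, the constant $L>0$ described below, and a strictly decreasing sequence $\tau_k\to0$ with $\tau_0\le1$. Put $\varepsilon_0=\tau_0$, $E_0=1$, $J_0=F_0$, $d_0=-h_0$ and $k=0$.

**Step 1:** Stop if $h_k=0$. Otherwise pick $\varepsilon_{k+1}$ with $0<\varepsilon_{k+1}\le\min\{\tau_k,\tau_k\|h_k\|^2\}$.

**Step 2:** Put $s_k=\frac{1-\xi}{2L}\frac{\|h_k\|^2}{\|d_k\|^2}$. Let $\alpha_k$ be the first $\alpha$ among $s_k,s_k/2,s_k/4,\dots$ for which

$$F^a(x_k+\alpha d_k,\varepsilon_{k+1})-J_k\le\sigma\alpha h_k^Td_k. \tag{7}$$

**Step 3:** Put $x_{k+1}=x_k+\alpha_kd_k$, $E_{k+1}=\rho E_k+1$ and $J_{k+1}=(\rho E_kJ_k+F_{k+1})/E_{k+1}$.

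**Step 4:** Put

$$d_{k+1}=-h_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\frac{h_{k+1}^T\big(h_{k+1}-\frac{\|h_{k+1}\|}{\|h_k\|}h_k\big)}{\|h_k\|^2}. \tag{8}$$

Increase $k$ by one and return to Step 1.

**Assumption A.**
(i) $F$ is bounded from below.
(ii) The constant $L$ satisfies $\|y_k\|\le L\|x_{k+1}-x_k\|$ for all large $k$.

**Remarks.**
(i) Assumption A(ii) is not an additional hypothesis. It records what $L$ means in [6], where the constant in $s_k$ is the one in formulas (16) and (17). Corollary 3.1 shows that any $L\ge1/\lambda$ also works under the accuracy hypothesis of [6].

(ii) As in [6], the theorem concerns an infinite sequence generated by the algorithm. Thus $h_k\neq0$, $d_k\ne0$, and each line search returns a step.

The lemma below uses only the recursion (8) and the quantity

$$\theta_k=\frac{2\|y_k\|\|d_k\|}{\|h_k\|^2}.$$

**Lemma 3.1**
If $\limsup_{k\to\infty}\theta_k<1$, then for all large $k$,

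$$\|d_k\|\le2\|h_k\|,\qquad h_k^Td_k\le-\|h_k\|^2,\qquad h_{k+1}^Td_k\le-\tfrac12\|h_k\|^2. \tag{9}$$

*Proof*
Write

$$\beta_{k+1}=\gamma_k\frac{\|h_{k+1}\|^2}{\|h_k\|^2},\qquad \gamma_k=1-\frac{h_{k+1}^Th_k}{\|h_{k+1}\|\|h_k\|}\in[0,2]. \tag{10}$$

Since $\gamma_k\|h_{k+1}\|=\|h_{k+1}\|-\|h_k\|-y_k^Th_k/\|h_k\|\le2\|y_k\|$, we have

$$\|d_{k+1}+h_{k+1}\|=\beta_{k+1}\|d_k\|\le\theta_k\|h_{k+1}\|. \tag{11}$$

Put $q_k=-h_k^Td_k/\|h_k\|^2$, and choose $c>0$ with $\theta_k\le1-c$ for large $k$. For large $k$, (11) gives $\|d_k\|\le2\|h_k\|$ and $q_k\ge c$. Moreover,

$$-\frac{h_{k+1}^Td_k}{\|h_k\|^2}=q_k-\frac{y_k^Td_k}{\|h_k\|^2}\ge q_k-\frac12. \tag{12}$$

By (8), (10) and (12),

$$q_{k+1}=1-\gamma_k\frac{h_{k+1}^Td_k}{\|h_k\|^2}\ge1+\gamma_k\Big(q_k-\frac12\Big)\ge\min\{1,2q_k\}, \tag{13}$$

where the last step uses $0\le\gamma_k\le2$. So $q_k$ at least doubles until it reaches $1$, and then it stays at least $1$. This is the second inequality in (9), and (12) gives the third. □

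We can now prove Theorem 3.1 of [6].

**Theorem 3.1**
Let $\{x_k\}$ be an infinite sequence generated by Algorithm 3.1 with any $\rho\in[0,1]$, and let Assumption A hold. Then $F(x_{k+1})<F(x_k)$ for all large $k$, and $\sum_k\|g(x_k)\|^2<\infty$. In particular, $\lim_{k\to\infty}\|g(x_k)\|=0$, and every accumulation point of $\{x_k\}$ solves (1).

*Proof*
Throughout, $k$ is large. Assumption A(ii) and $\alpha_k\le s_k$ give
$$\theta_k\le\frac{2L\alpha_k\|d_k\|^2}{\|h_k\|^2}\le1-\xi,$$
so (9) holds.

We first bound the steps from below. Since $h_{k-1}^Td_{k-1}<0$, the test (7) gives $F_k\le J_{k-1}$. As $J_k$ is a convex combination of these two numbers, $F_k\le J_k$. Hence (5), (9) and $\varepsilon_{k+1}\le\tau_k\|h_k\|^2$ give, for $\alpha>0$,

$$F^a(x_k+\alpha d_k,\varepsilon_{k+1})-J_k-\sigma\alpha h_k^Td_k\le\Big(-(1-\sigma)\alpha+\frac{2\alpha^2}{\lambda}+\tau_k\Big)\|h_k\|^2.$$

Let $m=\min\big\{\frac{(1-\sigma)\lambda}{8},\frac{1-\xi}{16L}\big\}$. For $\alpha\in[m,2m]$ the bracket is at most $\tau_k-(1-\sigma)m/2<0$, so every such $\alpha$ passes (7). The search starts at $s_k\ge\frac{1-\xi}{8L}\ge2m$, and halving cannot jump over $[m,2m]$. Therefore $\alpha_k\ge m$.

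Now apply the convexity of $F$ at the end of the step. With (6) and (9),

$$
\begin{aligned}
F(x_{k+1})-F(x_k)&\le\alpha_k\,g(x_{k+1})^Td_k\\
&\le\alpha_k\Big(h_{k+1}^Td_k+\sqrt{2\varepsilon_{k+1}/\lambda}\,\|d_k\|\Big)\\
&\le\alpha_k\Big(-\frac12+2\sqrt{2\tau_k/\lambda}\Big)\|h_k\|^2\le-\frac m4\|h_k\|^2.
\end{aligned}
$$

Summing and using Assumption A(i), we get $\sum_k\|h_k\|^2<\infty$. By (6),
$$\|g(x_{k+1})\|\le\|h_{k+1}\|+\sqrt{2/\lambda}\,\|h_k\|,$$
so $\sum_k\|g(x_k)\|^2<\infty$. Being continuous, $g$ vanishes at every accumulation point, and such a point solves (1) by Proposition 2.1. □

The next result is not needed for the theorem. It gives a choice of $L$ that can be made before the iterates are known.

**Corollary 3.1**
Theorem 3.1 remains true if Assumption A(ii) is replaced by the conditions $L\ge1/\lambda$ and $\varepsilon_k=o(\alpha_k^2\|d_k\|^2)$.

*Proof*
Assumption A(ii) was used only to obtain $\limsup\theta_k<1$. By Proposition 2.1 and (6),

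$$\|y_k\|\le\frac{\alpha_k\|d_k\|}{\lambda}+\sqrt{\frac{2\varepsilon_k}{\lambda}}+\sqrt{\frac{2\varepsilon_{k+1}}{\lambda}}\le(L+o(1))\,\alpha_k\|d_k\|+o(1)\|h_k\|.$$

With $t_k=\|d_k\|/\|h_k\|$ and $\alpha_k\le s_k$, this gives $\theta_k\le1-\xi+o(1)(1+t_k)$. Inequality (11) holds without any hypothesis on $\theta_k$, so $t_{k+1}\le1+\theta_k\le2+t_k/2$ for large $k$. Thus $\{t_k\}$ is bounded, and $\limsup\theta_k\le1-\xi$. □

## 4. Conclusions

Under Assumption A, the algorithm of Hu, Liu and Wang is eventually a descent method for the exact regularization $F$, whatever the value of $\rho\in[0,1]$. The reference value $J_k$ enters the proof only through the inequality $J_k\ge F_k$, which prevents short steps. The decrease comes from convexity and the WYL recursion, and global convergence follows by telescoping. The algorithm is unchanged, so we refer to [6] for numerical results.
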